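\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Wc}{\mathcal W}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}
\newcommand{\Z}{\bm Z}
\newcommand{\W}{\bm W}
\newcommand{\V}{\bm V}
\newcommand{\G}{\bm G}
\newcommand{\T}{\bm T}
\newcommand{\I}{\bm I}
\newcommand{\Sm}{\bm S}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\g}{\bm g}
\newcommand{\w}{\bm w}
\newcommand{\ub}{\bm u}
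\newcommand{\vb}{\bm v}
\newcommand{\bb}{\bm b}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\bze}{{\bm\zeta}}

\title{How Much Unlabeled Data Can Improve\\ In-Context Learning at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For in-context classification of a partly labeled binary Gaussian mixture, Li et al.\ found the optimal one-layer linear attention model and gave an error bound for deeper ones. We study the optimum at every depth $L$, with $n$ examples, label probability $p$ and large dimension $d$. We show that: (1) Running $K_L=(3^L-3)/2$ steps of an explicit scalar recursion gives a lower bound on the error for all weights and widths. The bound is attained by the original architecture for $L\le2$, and for every $L$ if the tokens are padded with zeros or the depth is doubled. In the first two cases, all minimizers of the squared loss compute the same explicit estimator. (2) In those two cases, the error of the classifier that knows the class means is reachable if and only if $np\to\infty$ and $np(1+n/d)^{K_L}\gg d$. (3) At finite sample size, the earlier excess error $\sqrt{d/n}$ improves to $d/n$, and depth $\log_3\log d+O(1)$ removes the need for order $d$ labels. (4) When $n\asymp d$ and $0<p<1$ is fixed, linear attention of arbitrary size stays strictly above the Bayes risk, and we compute its exact limit.
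\end{abstract}

\section{Introduction}

A long context window holds more examples than one can usually afford to label, so the value of unlabeled examples for in-context learning (ICL) is a basic issue. Li, Chang, Kara, Liu, Roy-Chowdhury and Oymak \cite{li} introduced a tractable model of semi-supervised ICL (SS-ICL). The prompt contains $n$ points from a binary Gaussian mixture in $\R^d$ with noise level $\sigma$, each labeled with probability $p$. Their Theorem~1 solves the one-layer problem: the loss minimizer is the supervised plug-in rule, which ignores unlabeled points. For $L\ge2$ layers, their Theorem~4 bounds the optimal error by
\begin{equation}\label{eq:old}
Q\Big(\frac{1-C\sqrt{d/n}}{\sigma}\Big)+e^{-d}\qquad\text{when }np\ge8d\sigma^2\text{ and }n/d\text{ is large},
\end{equation}
where $Q$ is the Gaussian tail function. This bound is the same for all $L\ge2$. It needs order $d$ labels, as supervised learning does, and has no matching lower bound. We therefore ask:
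\begin{center}
\emph{\textbf{Q:} What is the best predictor that $L$ layers can learn, and how many labels does it need?}
\end{center}
Our results are as follows, with $K_L=(3^L-3)/2$.

\begin{itemize}[label=$\diamond$]
\item \textbf{The optimum at every depth (\S\ref{sec:land}):} We identify the asymptotically optimal predictor, its loss and its error. For $L=2$, the first depth at which unlabeled data help, this holds in exactly the architecture of \cite{li}. For larger $L$ it holds after zero padding. The lower bound places no restriction on the weights or the width.
\item \textbf{Sharp label thresholds (\S\ref{sec:land}):} Depth $L$ multiplies the effective number of labels by $(1+n/d)^{K_L}$.
\item \textbf{Finite-sample rates and the necessary depth (\S\ref{sec:finite}):} We replace \eqref{eq:old} by a bound with the optimal rate $d/n$ that holds for any number of labels. When $n/d$ is a large constant, the depth needed is $\log_3\log(d/np)+O(1)$.
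\item \textbf{A gap that depth cannot close (\S\ref{sec:inf}):} We compute the limiting error of linear attention of unrestricted size and separate it from the Bayes risk.
\end{itemize}

\subsection{Related Work}

\paragraph*{Theory of In-Context Learning}
Optimal one-layer linear attention was characterized for regression in \cite{ahn,mahankali}. The cubic feature update goes back to \cite{oswald}, and \cite{vladymyrov} noted that deep linear attention stays linear in the query. The closest work is \cite{li}, from which we take the model, the use of repeated cubing and the degree count $K_L$. Liu and Yang \cite{liu} prove upper bounds for SS-ICL with softmax transformers that run expectation-maximization by chain of thought. For Gaussian mixtures, \cite{kumano} studies robust classification by deep linear transformers, and \cite{gabet} separates softmax from linear attention in denoising. Multi-head representations of Gram polynomials at optimal depth appear in \cite{lie}. We know of no earlier result giving the optimal SS-ICL error at any depth $L\ge2$.

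\paragraph*{Semi-Supervised Learning}
Lelarge and Miolane \cite{lm} computed the Bayes risk of this mixture for $n\asymp d$, and \cite{tifrea} studied its minimax rates. Mai and Couillet \cite{mai} observed that a centered graph regularization method comes close to the Bayes risk.

\paragraph*{Matrix--Vector Algorithms}
Our recursion has the form of the state evolution of Bayes approximate message passing with Gaussian priors. That algorithm is optimal among regular first-order methods when $n\asymp d$ \cite{cmw,mw}. Round-by-round overlap bounds for adaptive queries to a spiked matrix are due to \cite{simchowitz}. We follow that strategy, but need exact constants, arbitrary weights and arbitrary $n/d$, which we obtain from a martingale. We also use Gaussian conditioning \cite{bm} and the bidiagonalization of Gaussian matrices \cite{gk,de}.

\section{Problem Setup and Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $P_\Ec,P_\Ec^\perp$ for the projections onto a subspace $\Ec$ and its complement. The noise level $\sigma>0$ is fixed, and constants may depend on it. For sequences, $a\sim b$ means that $a/b\to1$ in probability.

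\subsection{Data Model}
Draw $\bmu$ uniformly from the unit sphere of $\R^d$. Let $\x_i=y_i^c\bmu+\sigma\g_i$ for $i\le n$, with independent uniform signs $y_i^c$ and standard Gaussian vectors $\g_i$. Independently for each $i$, the observed label is $y_i=y_i^c$ with probability $p$ and $y_i=0$ otherwise. Collect the features in $\X\in\R^{n\times d}$ and the observed labels in $\y\in\R^n$. The number of labels is $m=\|\y\|^2$. The query $\x$ is a fresh point with true label $y$.

\subsection{Linear Attention and Its Objective}

\paragraph*{Architecture}
For a width $D\ge d+1$, the prompt $\Z\in\R^{(n+1)\times D}$ has rows $(\x_i^\top,y_i,\bm0)$ followed by $(\x^\top,0,\bm0)$. Let $\bm M=\diag(\I_n,0)$ and $\Z_1=\Z$. A model with $L$ layers and $H$ heads computes
\[
\mathrm{att}_\ell=\sum_{j=1}^H\Z_\ell\W_{\ell j}\Z_\ell^\top\bm M\Z_\ell\V_{\ell j},\qquad
\Z_{\ell+1}=\Z_\ell+\mathrm{att}_\ell,\qquad f(\Z)=\bm h^\top(\mathrm{att}_L)_{[n+1]},
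\]
with arbitrary $\W_{\ell j},\V_{\ell j}\in\R^{D\times D}$ and $\bm h\in\R^D$. The \emph{standard model}, with $H=1$ and $D=d+1$, is the one in \cite{li}. It is contained in all the others of the same depth.

\paragraph*{Loss and Error}
Let $\Lc(f)=\E(y-f(\Z))^2$ and $\err(f)=\P(\operatorname{sgn}f(\Z)\ne y)$, with $\operatorname{sgn}0=1$. We write $\err(f\mid m)$ for the error given $m$. A classifier that knows $\bmu$ has the \emph{oracle error} $Q(1/\sigma)$. The \emph{Bayes risk} is the least error of any function of the prompt.

\section{Loss Landscape of Multi-layer Linear Attention}\label{sec:land}

We first describe the estimator that turns out to be optimal.

\paragraph*{Krylov Plug-in (KPI) Estimator}
Set $q_k=r_k=0$ for $k<0$, and for $k\ge0$ let
\begin{equation}\label{eq:se}
\Gamma_k=\frac n{\sigma^2}\big(p+(1-p)r_{k-1}\big),\qquad q_k=\frac{\Gamma_k}{d+\Gamma_k},\qquad r_k=\frac{(1-p)q_k}{\sigma^2+(1-p)q_k}.
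\end{equation}
These sequences are nondecreasing. The number $q_k$ will be the squared correlation with $\bmu$ after $k$ steps. With $\Lambda=n(1-p)/\sigma^2$, define
\begin{align*}
A_k&=n\,\frac{1-r_{k-1}}{1-r_k},& \eta_k&=\frac{\Lambda(1-r_k)(1-q_{k+1})}{nd},\\
B_k&=d\,\frac{1-q_{k-1}}{1-q_k},& \theta_k&=\Lambda(1-q_{k-1})(1-r_{k-2}).
\end{align*}
Let $\Sm=\X^\top\X/\sigma^2$, $\z_{-1}=\bm0$ and $\z_0=\X^\top\y/(d\sigma^2+np)$. The estimator is
\begin{equation}\label{eq:kpi}\tag{KPI}
\hat\bmu_K=\sum_{k=0}^K\z_k,\qquad \z_{k+1}=\eta_k\big[(\Sm-(A_k+B_k)\I)\z_k-\theta_k\z_{k-1}\big].
\end{equation}
It equals $P(\X^\top\X)\X^\top\y$ for a deterministic polynomial $P$ of degree at most $K$.

\begin{theorem}\label{thm:main}
Fix $L$ and $H$, and let $K=K_L=(3^L-3)/2$. Suppose that $p\min(n,d)\to\infty$, with no restriction on $n/d$.
\begin{enumerate}[label=(\roman*)]
\item Uniformly over all widths and weights,
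\[
\err(f)\ge Q\Big(\frac{\sqrt{q_K}}\sigma\Big)-o(1),\qquad \Lc(f)\ge\frac{\sigma^2}{\sigma^2+q_K}-o(1).
\]
\item Suppose that $L\le2$ or $D\ge2^{L-1}(d+1)$. Then both bounds are attained up to $o(1)$. Moreover, all models whose loss is within $o(1)$ of the infimum satisfy
\[
\E\Big(f(\Z)-\frac{\x^\top\hat\bmu_K}{\sigma^2+q_K}\Big)^2\to0,\qquad \err(f)=Q\Big(\frac{\sqrt{q_K}}\sigma\Big)+o(1).
\]
\item The standard model with $2L$ layers achieves error at most $Q(\sqrt{q_K}/\sigma)+o(1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:land}. For $L=1$ we have $K=0$, and (ii) is the high-dimensional form of \cite[Theorem~1]{li}. The lower bound rests on the fact that any $L$-layer model can be evaluated in $K+1$ rounds of matrix--vector products with $\X^\top\X$.

For example, take $\sigma=1$, $n=5d$ and $p=0.02$. For $L=1,2,3$, recursion \eqref{eq:se} gives errors of about $0.38$, $0.210$ and $0.206$. Most of the gain comes from the second layer, as it does in the experiments of \cite{li}.

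The same analysis gives sharp thresholds in terms of $m_L:=np\,(1+n/d)^{K_L}$.

\begin{corollary}\label{cor:labels}
Fix $L$ and $H$, and let $n,d\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $L\le2$ or $D\ge2^{L-1}(d+1)$, then $\inf_f\err(f)\to Q(1/\sigma)$ if and only if $np\to\infty$ and $m_L/d\to\infty$. The two conditions are necessary at every width.
\item If $p\min(n,d)\to\infty$, then at every width, including the standard one, $\inf_f\err(f)\to1/2$ if and only if $m_L/d\to0$.
\end{enumerate}
\end{corollary}

With $\sqrt d$ labels, for instance, the best two-layer standard model is at chance level for $n\ll d^{7/6}$ and reaches the oracle error for $n\gg d^{7/6}$. In summary:
\begin{center}
\emph{With $L$ layers, unlabeled data divide the label requirement by $(1+n/d)^{(3^L-3)/2}$.}
\end{center}

\section{The Benefits and the Limits of Depth}

\subsection{One Head can Implement Every Polynomial of Degree $K_L$}

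The polynomials of degree $K_L$ constructed in \cite[Lemma~1]{li} have at most $2L$ free parameters. Spare coordinates remove this restriction. Call $f$ a \emph{limit} of models if their coefficients, as polynomials in $\Z$, converge to those of $f$.

\begin{proposition}\label{prop:poly}
Let $P$ be a real polynomial of degree at most $K_L$. Let $f_{P,d'}=\x'^\top P(\X'^\top\X')\X'^\top\y$, where the primes denote restriction to the first $d'\ge1$ features.
\begin{enumerate}[label=(\alph*)]
\item $f_{P,d}$ is a limit of $L$-layer models with $H=1$ and $D=2^{L-1}(d+1)$. It is realized exactly if $\deg P=K_L$.
\item For $d'=\lfloor2^{1-L}(d+1)\rfloor-1$, the function $f_{P,d'}$ is a limit of standard $L$-layer models.
\item For $d'=d-2\cdot3^{L-1}$, the function $mf_{P,d'}$ is a limit of standard $2L$-layer models.
\end{enumerate}
\end{proposition}

The proofs for this section are in Appendix~\ref{app:depth}.

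\subsection{How Deep Must the Model Be?}\label{sec:finite}

We now give finite-sample bounds, in which $L$ may grow with $d$. For an integer $R$, define
\begin{equation}\label{eq:phi}
\psi_N(t)=\frac{t+R}{t+N-2},\qquad
\Phi(x)=\psi_d\Big(\frac m{\sigma^2}+\frac{n-m}{\sigma^2}\,\psi_{n-1}\Big(\frac{n-m}{\sigma^2}\,x\Big)\Big),
\end{equation}
and let $\Phi^k$ denote the $k$th iterate.

\begin{theorem}\label{thm:lower}
Let $R=(2H+1)^L+1\le\min(n,d)-4$ and $m\ge1$. For all widths and weights,
\[
\err(f\mid m)\ge Q\Big(\frac1\sigma\sqrt{\Phi^{K_L+1}(\psi_d(0))}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
There is $C=C(\sigma)$ such that, for every $L\ge2$ and $n\ge Cd$, some standard $L$-layer model satisfies, for all $m\ge1$ simultaneously,
\[
\err(f\mid m)\le Q(1/\sigma)+\frac{Cd}n+e^{-m/(4\sigma^2)}+\frac dm\Big(\frac{Cd}n\Big)^{3^{L-1}}.
\]
\end{theorem}

The analysis in \cite{li} identifies $m$ with $np$. Under its hypothesis $m\ge8d\sigma^2$, Theorem~\ref{thm:upper} gives $Q(1/\sigma)+O(d/n)+e^{-2d}$, which improves both terms of \eqref{eq:old}. Since $\Phi\le\psi_d(n/\sigma^2)$, Theorem~\ref{thm:lower} shows that the rate $d/n$ is optimal for fixed $L$ and large $d$. The two theorems also determine the necessary depth up to an additive constant.

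\begin{corollary}\label{cor:depth}
Fix $H$ and $0<\varepsilon<1/2-Q(1/\sigma)$. There is $C'=C'(\sigma,\varepsilon)$ such that the following holds for fixed $n/d=\gamma\ge C'$ and $C'\le np\le d/3$. At every width, the least depth achieving error $Q(1/\sigma)+\varepsilon$ is
\[
\log_3\log\frac d{np}+O(1),
\]
where the $O(1)$ term depends only on $\sigma,\varepsilon,\gamma,H$.
\end{corollary}

\subsection{Linear Attention versus the Bayes Risk}\label{sec:inf}

Let $n/d\to\gamma\in(0,\infty)$ with $p\in(0,1)$ fixed. In the limit, \eqref{eq:se} becomes $q_k=F(q_{k-1})$, where
\[
\frac{F(q)}{1-F(q)}=\frac\gamma{\sigma^2}\Big(p+\frac{(1-p)^2q}{\sigma^2+(1-p)q}\Big).
\]
The map $F$ is increasing and concave, with $0<F(0)<F(1)<1$. It therefore has a unique fixed point $q_\infty$, which attracts all of $[0,1]$.

\begin{theorem}\label{thm:inf}
In this regime, the infimum of $\err(f)$ over all depths, widths, numbers of heads and weights converges to $Q(\sqrt{q_\infty}/\sigma)$. So does the infimum over standard models of all depths. This value is strictly larger than the limiting Bayes risk. Moreover,
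\[
Q(\sqrt{q_{K_L}}/\sigma)-Q(\sqrt{q_\infty}/\sigma)=\exp(-\Theta(3^L))\qquad\text{as }L\to\infty.
\]
\end{theorem}

The gap arises because linear attention sees the demonstrations only through their Gram matrix. That matrix does not record that the hidden labels are binary, or which part of the covariance comes from labeled points. This is consistent with the advantage of full transformers observed in \cite{li}.

\section{Discussion and Limitations}

The optimal linear attention model for SS-ICL is a Krylov method whose number of steps roughly triples with each layer. Some cases remain open. For the unpadded model with $L\ge3$, we only place the optimal error between the values given by $K_L$ and $K_{\lfloor L/2\rfloor}$, although Corollary~\ref{cor:labels}(b), Corollary~\ref{cor:depth} and the limit in Theorem~\ref{thm:inf} are sharp for it. The exact formula assumes $pd\to\infty$, which Corollary~\ref{cor:labels}(a) and the finite-sample bounds do not need. Several constructions use large weights. We study global optima and make no claim that gradient descent finds them, and we report no experiments.

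\appendix
\section{Analysis of the Loss Landscape}\label{app:land}

If $np\to\infty$, then $m\sim np$. A limit proved conditionally along every deterministic sequence $m\sim np$ therefore holds uniformly on a set of values of $m$ whose probability tends to one. We use this fact, and pass to subsequences, without further comment.

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:rounds}
Every model has the form $f=\x^\top\vb$. The vector $\vb$ can be computed from $m$, $\X^\top\y$ and $((2H+1)^L-1)/2$ products of $\X^\top\X$ with vectors. These products can be arranged in $K_L+1$ parallel rounds, and the vectors in the first round are deterministic.
\end{lemma}
\begin{proof}
Let $\G_\ell=\Z_\ell^\top\bm M\Z_\ell$ and $\T_\ell=\I+\sum_j\W_{\ell j}\G_\ell\V_{\ell j}$. Then $\Z_{\ell+1}=\Z_\ell\T_\ell$, so
\begin{equation}\label{eq:word}
\G_{\ell+1}=\T_\ell^\top\G_\ell\T_\ell,\qquad f=(\x^\top,\bm0)\,\T_1\cdots\T_{L-1}(\T_L-\I)\bm h.
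\end{equation}
Applying $\T_\ell$ or $\T_\ell^\top$ takes $H$ parallel products with $\G_\ell$. By induction, a product with $\G_\ell$ takes $(2H+1)^{\ell-1}$ products with $\G_1$ in $3^{\ell-1}$ rounds. Evaluate \eqref{eq:word} from the right and sum over $\ell$. The nonzero blocks of $\G_1$ are $\X^\top\X$, $\X^\top\y$, $\y^\top\X$ and $m$, and only weights are used before the first round.
\end{proof}

For any $\vb$ that depends only on the demonstrations, and with $\cos(\bmu,\bm0)=0$,
\begin{equation}\label{eq:risk}
\err(\x^\top\vb)=\E\,Q\big(\cos(\bmu,\vb)/\sigma\big),\qquad \Lc(\x^\top\vb)=\E\big[(1-\bmu^\top\vb)^2+\sigma^2\|\vb\|^2\big].
\end{equation}
The last integrand is at least $\sigma^2/(\sigma^2+\cos^2(\bmu,\vb))$. Both $Q(\sqrt x/\sigma)$ and $\sigma^2/(\sigma^2+x)$ are convex and decreasing in $x$. Hence, also conditionally on $m$,
\begin{equation}\label{eq:jensen}
\E\cos^2(\bmu,\vb)\le x\quad\Longrightarrow\quad \err\ge Q(\sqrt x/\sigma)\ \text{ and }\ \Lc\ge\frac{\sigma^2}{\sigma^2+x}.
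\end{equation}

\begin{lemma}\label{lem:reduce}
Given $m\ge1$ and $\bmu$, put $a_0=\sqrt m/\sigma$ and $\lambda=\sqrt{n-m}/\sigma$. We may write
\[
\X^\top\y=\sigma\sqrt m\,\bb,\qquad \Sm=\bb\bb^\top+\Y^\top\Y,\qquad \bb=a_0\bmu+\g,\qquad \Y=\lambda\bnu\bmu^\top+\bm\Xi,
\]
where $\g$ and $\bm\Xi\in\R^{(n-1)\times d}$ are standard Gaussian, $\bnu$ is a uniform unit vector, and all three are independent.
\end{lemma}
\begin{proof}
Multiplying $(\x_i,y_i)$ by $y_i^c$ preserves the Gram matrix, so assume that all $y_i^c=1$. Multiply $\X/\sigma$ on the left by an orthogonal matrix with first row $\y^\top/\sqrt m$. Then rotate the other $n-1$ rows by an independent Haar matrix. The first row is $\bb^\top$ and the others form $\Y$.
\end{proof}

We use the usual Gaussian conditioning rule. Fix $\bmu$ and $\bnu$, and suppose that adaptive products have revealed $\Y$ on a subspace $\Uc$ and $\Y^\top$ on a subspace $\Wc$. Then $P_\Wc^\perp\bm\Xi P_\Uc^\perp$ is still standard Gaussian on its block. This follows by induction, since each new product reveals one column or row of the block in a basis determined by the past. Thus, for a unit vector $\ub\perp\Uc$ determined by the past,
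\begin{equation}\label{eq:cond}
\Y\ub=P_\Wc\Y\ub+P_\Wc^\perp\big(\lambda(\bmu^\top\ub)\bnu+\g'\big),
\end{equation}
where the first term is known and $\g'$ is a fresh standard Gaussian vector. The same holds for $\Y^\top$.

\begin{lemma}\label{lem:query}
Condition on $m\ge1$. Suppose an algorithm receives $\bb$, makes $J$ products with $\Y^\top\Y$ in $k$ rounds of fixed sizes, and outputs a subspace $\mathcal O$ of dimension at most $J'$. If $R=2J+J'+1\le\min(n,d)-4$, then
\[
\E\|P_{\mathcal O}\bmu\|^2\le\Phi^k(\psi_d(m/\sigma^2)).
\]
If $k\ge1$ and the first-round vectors are deterministic, then $\E\|P_{\mathcal O}\bmu\|^2\le\Phi^k(\psi_d(0))$.
\end{lemma}
\begin{proof}
We reveal extra information, described by subspaces $\Ec\subset\R^d$ and $\Fc\subset\R^{n-1}$ that start at zero. The history will determine $\Ec,\Fc,P_\Ec\bmu$ and $P_\Fc\bnu$. Given the history, the directions of $P_\Ec^\perp\bmu$ and $P_\Fc^\perp\bnu$ will be independent and uniform. We enlarge $\Ec$ by two kinds of moves, and $\Fc$ by the same moves with $\bnu$ in place of $\bmu$.
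\begin{itemize}
\item A \emph{probe} adds a unit vector $\ub\perp\Ec$ determined by the history, and reveals $\bmu^\top\ub$.
\item An \emph{observation} has a gain $a$ determined by the history. It reveals $a\bmu+\g$ for a fresh Gaussian $\g$. Writing $P_\Ec^\perp(a\bmu+\g)=\beta\ub$ with $\beta>0$ and $\|\ub\|=1$, it adds $\ub$ and reveals $s=\bmu^\top\ub$.
\end{itemize}
Both moves preserve the stated property, by invariance under the rotations that fix the enlarged subspace pointwise.

\emph{A martingale.} Let $j=\dim\Ec$, and let $\rho,\rho_+$ be the values of $\|P_\Ec^\perp\bmu\|$ before and after an observation. Split $P_\Ec^\perp\g$ along $P_\Ec^\perp\bmu$ and orthogonally to it. This gives a standard normal $\xi$ and an independent chi-squared variable $\chi$ with $d-j-1$ degrees of freedom such that
\begin{equation}\label{eq:step}
\beta s=\rho(a\rho+\xi),\qquad \beta^2=(a\rho+\xi)^2+\chi=\frac{\chi\rho^2}{\rho_+^2},\qquad \frac1{\rho_+^2}=\frac1{\rho^2}+\frac{(a+\xi/\rho)^2}\chi.
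\end{equation}
For a probe, $\rho_+$ has the same law as for gain $a=0$. Since $\E\chi^{-1}=1/(d-j-3)$,
\[
\E\big[(d-j-3)\rho_+^{-2}\mid\text{history}\big]=(d-j-2)\rho^{-2}+a^2.
\]
After $j\le R$ moves we therefore have $(d-j-2)\E\rho^{-2}=d-2+\E\sum a^2$. Jensen's inequality gives
\begin{equation}\label{eq:mart}
\E\|P_\Ec\bmu\|^2\le\psi_d\Big(\E\sum a^2\Big),
\end{equation}
and the same holds for $\Fc$ with $\psi_{n-1}$.

\emph{Simulation.} Receiving $\bb$ is an observation with gain $a_0$. We may assume that the queries to $\Y$ are orthonormal, and likewise those to $\Y^\top$. Redundant queries and probes are replaced by arbitrary new ones, so the number of moves is deterministic.

In each round, first probe so that $\Ec$ contains all the queries to $\Y$. By \eqref{eq:cond}, each query $\ub$ is then answered by an observation of $\bnu$ with the known gain $\lambda\bmu^\top\ub$. The squared gains of all observations of $\bnu$ so far sum to at most $\lambda^2\|P_\Ec\bmu\|^2$. Next, probe so that $\Fc$ contains all the queries to $\Y^\top$, and answer them by observations of $\bmu$. The squared gains for $\bmu$ sum to at most $a_0^2+\lambda^2\|P_\Fc\bnu\|^2$. After the last round, probe $\mathcal O$. Neither dimension exceeds $R$.

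Let $x_t$ be $\E\|P_\Ec\bmu\|^2$ just after the first probes of round $t$, and let $x_{k+1}$ be its final value. Two applications of \eqref{eq:mart} give $x_{t+1}\le\Phi(x_t)$, and $\Phi$ is increasing. Also $x_1\le\psi_d(a_0^2)$. If the first queries are deterministic, we probe them before observing $\bb$, so that $x_1\le\psi_d(0)$.
\end{proof}

For fixed $R$ and $k$, if $d\to\infty$ and $m\sim np\to\infty$, then
\begin{equation}\label{eq:asym}
x\le(1+o(1))q_k\quad\Longrightarrow\quad\Phi(x)\le(1+o(1))q_{k+1}.
\end{equation}
Indeed, let $h(t,x)=t^2x/(tx+n)$. Then $\Gamma_{k+1}=np/\sigma^2+h(\Lambda,q_k)$ and $\lambda^2\psi_{n-1}(\lambda^2x)\le(1+o(1))h(\lambda^2,x)+O(1)$. Now use $0\le\partial_th\le1$, $|\lambda^2-\Lambda|=o(np)$, and $h(t,cx)\le c\,h(t,x)$ for $c\ge1$. The starting values satisfy
\begin{equation}\label{eq:start}
\psi_d(m/\sigma^2)\sim q_0,\qquad\text{and}\qquad\Phi(\psi_d(0))\sim q_0\ \text{ if }pd\to\infty,
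\end{equation}
because $\lambda^2\psi_{n-1}(\lambda^2\psi_d(0))=O(1+n/d)$.

\begin{lemma}\label{lem:kpi}
Fix $K$. Let $d\to\infty$ and $m\sim np\to\infty$, and let $\bmu$ be deterministic with $\|\bmu\|\to1$. Then $\bmu^\top\hat\bmu_K=q_K+o_P(1)$ and $\|\hat\bmu_K\|^2=q_K+o_P(1)$.
\end{lemma}
\begin{proof}
Absorb $\|\bmu\|$ into $a_0$ and $\lambda$. The case $K=0$ follows directly from $\z_0=(\sqrt m/\sigma)\bb/(d+\Gamma_0)$.

\emph{Degenerate cases.} The quantities $\|\Sm\|,A_k,B_k,\theta_k$ are $O_P(n+d)$, and $\eta_k\le(1-p)/(\sigma^2d+np)$. If $p\to1$, then $(n+d)\eta_k\to0$. If $n/d\to0$, then $(n+d)\eta_k=O(1)$ and $\z_0=o_P(1)$. In both cases $\z_k=o_P(1)$ for $k\ge1$ and $q_K-q_0\to0$, as required.

\emph{Regular case.} We may now assume $1-p\gtrsim1$ and $n\gtrsim d$. Then
\[
\lambda^2\sim\Lambda\asymp n,\qquad r_k\asymp q_k,\qquad 1-r_k\asymp1,\qquad nq_k\lesssim\Gamma_{k+1}\lesssim n,\qquad \eta_k\asymp(d+\Gamma_{k+1})^{-1}.
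\]
With $\omega_k=\sqrt{n(d+\Gamma_{k+1})}$, it follows that
\begin{equation}\label{eq:scales}
\eta_k\omega_k\sqrt{q_k}\lesssim\sqrt{q_{k+1}},\qquad \theta_k\sqrt{q_{k-1}}\lesssim\omega_k\sqrt{q_k},\qquad |A_k-n|+|B_k-d|\lesssim\Gamma_{k+1}\lesssim\omega_k\lesssim n.
\end{equation}

Golub--Kahan bidiagonalization produces orthonormal sequences $(\ub_k)$ and $(\w_k)$, with $\w_{-1}=\bm0$ and
\begin{equation}\label{eq:gk}
\beta_0\ub_0=\bb,\qquad \alpha_k\w_k=\Y\ub_k-\beta_k\w_{k-1},\qquad \beta_{k+1}\ub_{k+1}=\Y^\top\w_k-\alpha_k\ub_k.
\end{equation}
Set $e_k=\alpha_k\beta_{k+1}$ and $e_{-1}=0$. Then
\begin{equation}\label{eq:jacobi}
\Sm\ub_k=e_{k-1}\ub_{k-1}+(\alpha_k^2+\beta_k^2)\ub_k+e_k\ub_{k+1}.
\end{equation}
Let $\Uc_k=\operatorname{span}(\ub_0,\dots,\ub_k)$, $s_k=\bmu^\top\ub_k$ and $t_k=\bnu^\top\w_k$. Put
\[
\hat q_k=\sum_{j\le k}s_j^2,\qquad\hat r_k=\sum_{j\le k}t_j^2,\qquad\rho_k^2=1-\hat q_{k-1},\qquad\tau_k^2=1-\hat r_{k-1}.
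\]
By \eqref{eq:cond}, the identities \eqref{eq:step} hold for $(\beta_k,s_k,\rho_k,\rho_{k+1})$ with gain $a_k$, where $a_k=\lambda t_{k-1}$ for $k\ge1$. They also hold for $(\alpha_k,t_k,\tau_k,\tau_{k+1})$ with gain $\lambda s_k$. The chi-squared variables are $d+O_P(\sqrt d)$ and $n+O_P(\sqrt n)$, respectively.

\emph{Step 1: the overlaps.} Suppose inductively that $\sum_{j\le k}a_j^2=a_0^2+\lambda^2\hat r_{k-1}\sim\Gamma_k$, and that $\rho_j^{-2}=O_P(1+\Gamma_k/d)=o_P(\Gamma_k)$ and $\tau_j^{-1}=O_P(1)$ for $j\le k$. Summing the last identity in \eqref{eq:step} gives
\[
\frac{d\,\hat q_k}{1-\hat q_k}\sim\Gamma_k,\qquad\text{and then}\qquad\frac{n\,\hat r_k}{1-\hat r_k}\sim\lambda^2\hat q_k\sim\Lambda q_k,
\]
since $\Lambda q_k\gtrsim dq_0\to\infty$. Thus $\hat q_k\sim q_k$, $1-\hat q_k\sim1-q_k$ and $\hat r_k\sim r_k$, which continues the induction. The middle identity in \eqref{eq:step} now gives
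\[
\beta_k^2=B_k+o_P(\Gamma_k)+O_P(\sqrt d),\qquad \alpha_k^2=A_k+o_P(nr_k)+O_P(\sqrt n).
\]
All these errors are $o_P(\omega_k)$, and $e_k=O_P(\omega_k)$. By \eqref{eq:scales} and \eqref{eq:jacobi},
\begin{equation}\label{eq:restrict}
\big\|(\Sm-(n+d)\I)P_{\Uc_k}\big\|=O_P(\omega_k).
\end{equation}

\emph{Step 2: the recurrence.} Let $\bze_k=s_k\ub_k$. Applying the first identity in \eqref{eq:step} twice gives
\[
e_ks_{k+1}=\hat\theta_{k+1}s_k+O_P(\sqrt n\,\rho_{k+1}),\qquad\hat\theta_{k+1}:=\lambda^2\rho_{k+1}^2\tau_k^2\sim\theta_{k+1}.
\]
The middle identity gives $\hat\eta_k:=\hat\theta_{k+1}/e_k^2\sim\eta_k$ and $\sqrt n\,\rho_{k+1}/e_k=O_P((d+\Gamma_{k+1})^{-1/2})=o_P(\sqrt{q_{k+1}})$. Consequently, with $\bze_{-1}=\bm0$,
\begin{align*}
(\Sm-(\alpha_k^2+\beta_k^2)\I)\bze_k-\hat\theta_k\bze_{k-1}&=s_ke_k\ub_{k+1}+O_P(\sqrt n),\\
\hat\eta_ks_ke_k&=s_{k+1}+o_P(\sqrt{q_{k+1}}).
\end{align*}
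Here $\sqrt n=o(\omega_k\sqrt{q_k})$, because $\omega_k^2q_k\ge n\Gamma_k$. By \eqref{eq:scales} we can replace the random coefficients by deterministic ones:
\[
\bze_{k+1}=\eta_k\big[(\Sm-(A_k+B_k)\I)\bze_k-\theta_k\bze_{k-1}\big]+o_P(\sqrt{q_{k+1}}).
\]
Subtract this from \eqref{eq:kpi}. We have $\z_k-\bze_k\in\Uc_k$ and $\z_0-\bze_0=o_P(\sqrt{q_0})$. By \eqref{eq:scales}, \eqref{eq:restrict} and induction, $\z_k-\bze_k=o_P(\sqrt{q_k})$. Hence $\hat\bmu_K=P_{\Uc_K}\bmu+o_P(1)$, and Step~1 finishes the proof.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $np\to\infty$, and let $\Pi$ be a rotation-invariant polynomial of bounded degree in $(\bmu,\X^\top\X,\X^\top\y,m)$. If $\Pi=O_P(1)$ along every deterministic sequence $m\sim np$, then $\E\Pi=O(1)$. The same holds with $o$ in place of $O$.
\end{lemma}
\begin{proof}
By invariance, fix $\bmu$. Given $m$, $\Pi$ is a polynomial in Gaussians, so $\E\Pi^4\le C(\E\Pi^2)^2$ with $C$ depending only on the degree \cite{janson}. By the Paley--Zygmund inequality, $\Pi^2\ge\E\Pi^2/2$ with probability at least $1/(4C)$. Hence $\E[\Pi\mid m]$ is $O(1)$, respectively $o(1)$, whenever $m\sim np$.

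Expand $\X^\top\y=\sum_{i\le m}y_i^c\x_i$ and group terms by the number of distinct indices. Exchangeability shows that $\E[\Pi\mid m]$ is a polynomial in $m$ of some bounded degree $k$. Interpolate it at the nodes $\lfloor np\rfloor-j\lceil\sqrt{np}\rceil$, $0\le j\le k$. The Lagrange basis polynomials have bounded expectations, since $\E|m-np|^j=O((np)^{j/2})$.
\end{proof}

\begin{lemma}\label{lem:two}
If $d\to\infty$ and $np\to\infty$, there are standard two-layer models with $\E\|\vb-\hat\bmu_3\|^2\to0$.
\end{lemma}
\begin{proof}
In the degenerate cases of Lemma~\ref{lem:kpi}, take $\vb=\z_0$ and apply Lemma~\ref{lem:moment}. In the regular case, let
\[
\bar\Sm=\Sm-(n+d)\I,\qquad\bm\phi_j=\frac{\bar\Sm^j\z_0}{\sqrt{q_0}\,\omega_0\cdots\omega_{j-1}}.
\]
By \eqref{eq:restrict} and Lemma~\ref{lem:moment}, $\E\|\bm\phi_j\|^2=O(1)$. By \eqref{eq:scales} and induction, $\z_k$ is a combination of $\bm\phi_0,\dots,\bm\phi_k$ with deterministic coefficients of size $O(\sqrt{q_k})$. Pass to a subsequence on which these coefficients, $\omega_2/n$ and $\Gamma_0/n$ converge. It then suffices to approximate $\sum_{j\le3}c_j\bm\phi_j$ for a dense set of constant vectors $(c_0,\dots,c_3)$.

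Take $c_3\ne0$ and put $\kappa=(c_2/c_3)\omega_2-n-d$. We require that
\[
(B_0+\kappa)/n=\Gamma_0/n-1+(c_2/c_3)\omega_2/n
\]
have a nonzero limit. This is automatic if $\omega_2/n\to0$, and otherwise excludes one value of $c_2/c_3$. Set
\[
\epsilon=\frac{c_1\omega_1\omega_2}{c_3\,np\,(B_0+\kappa)},\qquad\kappa_0=\kappa-\epsilon np,\qquad\hat\kappa=\kappa_0+\epsilon m,
\]
replacing $\kappa_0$ by $1$ if it vanishes. Since $\epsilon np=O(\omega_2)$, we have $\hat\kappa=\kappa+o_P(\omega_2)$.

Rescale the features by $1/\sigma$, which the weights can absorb, so that $\Sm=\X^\top\X$. Choose $\W_1=\diag(\I,\epsilon)$ and $\V_1=\diag(-\I/(n+d),1/\kappa_0)$. Up to nonzero deterministic factors, the second layer receives the features $\X\bar\Sm+\epsilon\y\y^\top\X$, the labels $\tilde\y=(\X\X^\top+\hat\kappa\I)\y$, and the query $(\bar\Sm\x,\x^\top\X^\top\y)$. Let $\W_2=\diag(c\I,c')$ and let $\V_2\bm h$ select the label coordinate. By choosing $c,c'$, we can make $\vb$ any deterministic combination of
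\begin{align*}
\bar\Sm(\bar\Sm\X^\top+\epsilon\X^\top\y\y^\top)\tilde\y&=\big[\bar\Sm^3+(n+d+\hat\kappa)\bar\Sm^2+\epsilon m(\beta_0^2+\hat\kappa)\bar\Sm\big]\X^\top\y,\\
\|\tilde\y\|^2\X^\top\y&=m\big[(\beta_0^2+\hat\kappa)^2+\alpha_0^2\beta_0^2\big]\X^\top\y.
\end{align*}
The random coefficients in the first line are $(c_2/c_3+o_P(1))\omega_2$ and $(c_1/c_3+o_P(1))\omega_1\omega_2$. The one in the second line is $\sim np[(B_0+\kappa)^2+A_0B_0]>0$. A suitable combination therefore equals $\sum_jc_j\bm\phi_j+o_P(1)$, and Lemma~\ref{lem:moment} gives convergence in mean square.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(i) Lemmas~\ref{lem:rounds}--\ref{lem:query}, with \eqref{eq:asym} and \eqref{eq:start}, give $\E\cos^2(\bmu,\vb)\le q_K+o(1)$ uniformly over the models. Apply \eqref{eq:jensen}.

(ii) Let $\vb^\star=\hat\bmu_K/(\sigma^2+q_K)$. By \eqref{eq:risk} and Lemmas~\ref{lem:kpi} and~\ref{lem:moment}, its loss is $\sigma^2/(\sigma^2+q_K)+o(1)$. Models approximate $\vb^\star$ in mean square, by Proposition~\ref{prop:poly}(a) or Lemma~\ref{lem:two}. So the loss bound is attained.

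Let $\vb$ belong to any near-minimizer. The average $\bar\vb=(\vb+\vb^\star)/2$ can be computed in $K+1$ rounds with a deterministic first round, using $K$ extra products. The loss bound in (i) therefore applies to it, and \eqref{eq:risk} gives
\[
\tfrac{\sigma^2}2\E\|\vb-\vb^\star\|^2\le\Lc(\x^\top\vb)+\Lc(\x^\top\vb^\star)-2\Lc(\x^\top\bar\vb)\le o(1).
\]
This proves the convergence of $f$. If $q_K$ is bounded away from zero, Lemma~\ref{lem:kpi} now gives $\cos(\bmu,\vb)=\sqrt{q_K}+o_P(1)$. If $q_K\to0$, the same conclusion follows from the bound on $\E\cos^2$ in (i). Apply \eqref{eq:risk}.

(iii) If $q_K\to0$, use $f=0$. Otherwise assume that $q_K$ is bounded away from zero, and apply Proposition~\ref{prop:poly}(c) to the KPI estimator on the first $d'=d-O(1)$ features. The restricted mean has norm $1+o_P(1)$, and replacing $d$ by $d'$ changes $q_K$ by $o(1)$. Lemma~\ref{lem:kpi} gives the claimed error for the limit predictor. That predictor is nonzero with probability tending to one, so sufficiently close models have the same error up to $o(1)$.
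\end{proof}

\subsection{Proof of Corollary~\ref{cor:labels}}
\begin{proof}
From \eqref{eq:se}, $\Gamma_{k+1}\asymp np+nq_k$ and $q_k\asymp\min(1,\Gamma_k/d)$. Hence $\Gamma_K\asymp\min(n,m_L)$ for $K=K_L$. Since $m_L/d\le(n/d)(1+n/d)^K$, we have $q_K\to1$ exactly when $m_L/d\to\infty$, and $q_K\to0$ exactly when $m_L/d\to0$.

(a) Sufficiency follows from Lemmas~\ref{lem:kpi} and~\ref{lem:two} and Proposition~\ref{prop:poly}(a), none of which needs $pd\to\infty$.

Conversely, suppose that $\err(f)\to Q(1/\sigma)$, so that $\cos(\bmu,\vb)\to1$ in probability. Given $m=0$, the error is $1/2$ by the symmetry $\bmu\mapsto-\bmu$. Thus $(1-p)^n\to0$, which forces $np\to\infty$. The symmetry $(\bmu,\y)\mapsto(-\bmu,-\y)$ shows that $-\vb(\X,-\y)$ also aligns with $\bmu$. Circular cones around $\bmu$ of acute half-angle are convex, so
\[
\vb_{\rm odd}=\vb(\X,\y)-\vb(\X,-\y)\quad\text{satisfies}\quad\cos(\bmu,\vb_{\rm odd})\to1.
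\]
Expand \eqref{eq:word} into a bounded number of products, each with at most $K+1$ factors $\G_1$. Split each $\G_1$ into its $\X^\top\X$ block and a remainder. Terms with no remainder cancel in $\vb_{\rm odd}$. In any other term, the leftmost remainder returns a vector in the span of $(\X^\top\y,\bm0)$ and the label basis vector, and at most $K$ factors $\X^\top\X$ are applied afterwards. So $\vb_{\rm odd}$ lies in a subspace of bounded dimension that is computable from $\bb$ with boundedly many products in $K$ rounds. The first bound of Lemma~\ref{lem:query}, with \eqref{eq:asym} and \eqref{eq:start}, forces $q_K\to1$.

(b) If $m_L/d\to0$, apply Theorem~\ref{thm:main}(i). Otherwise take a subsequence with $m_L\gtrsim d$, and let $d'$ be as in Proposition~\ref{prop:poly}(b). After multiplication by $2^{(L-1)/2}$, the first $d'$ features have noise level $2^{(L-1)/2}\sigma$ and a mean of norm $1+o_P(1)$. For these parameters $q_K$ is still bounded away from zero. By Lemma~\ref{lem:kpi} and Proposition~\ref{prop:poly}(b), standard $L$-layer models achieve error at most a constant below $1/2$.
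\end{proof}

\section{Analysis of Depth}\label{app:depth}

\subsection{Proof of Proposition~\ref{prop:poly}}
\begin{proof}
Let $\bm C=\X^\top\X$, and let $\bar\X$ be $\X$ with the query row appended.

(a) Divide the coordinates into slots of size $d+1$. Say that a slot \emph{holds} a polynomial $g$ if its features are $\bar\X g(\bm C)$ and its first $n$ labels are $g(\X\X^\top)\y$. Initially one slot holds $1$. By taking $\W_\ell$ to have scalar blocks between feature slots, we get the masked attention matrix $\bar\X\pi_\ell(\bm C)\X^\top$, where $\pi_\ell$ is any combination of products of two held polynomials. This matrix sends a slot holding $g(s)$ to one holding $s\pi_\ell(s)g(s)$. Let $\V_\ell$ write these images into empty slots. The input to layer $\ell$ then holds
\[
\mathcal B_\ell=\Big\{\prod_{i<\ell}(s\pi_i)^{\epsilon_i}:\epsilon_i\in\{0,1\}\Big\}.
\]
Suppose that $\deg(s\pi_i)=3^{i-1}$ for $i<\ell$. By ternary expansion, products of two elements of $\mathcal B_\ell$ have every degree from $0$ to $3^{\ell-1}-1$. So $\pi_\ell$ can be any polynomial of degree $2k_\ell$, where $k_\ell=(3^{\ell-1}-1)/2$. The last layer can output $\x^\top\pi_L(\bm C)g(\bm C)\X^\top\y$ for any $g\in\operatorname{span}\mathcal B_L$.

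A real polynomial has a real factor of each even degree up to its own. If $\deg P=K_L=3k_L$, write $P=\pi_Lg_L$ with degrees $2k_L$ and $k_L$. Since $k_{\ell+1}=3k_\ell+1$, we can successively write
\[
g_{\ell+1}(s)=g_{\ell+1}(0)+s\,\pi_\ell(s)g_\ell(s),\qquad\deg\pi_\ell=2k_\ell,\quad\deg g_\ell=k_\ell,
\]
for $\ell=L-1,\dots,1$. As $g_1$ is constant, induction gives $g_\ell\in\operatorname{span}\mathcal B_\ell$. This realizes $P$. For lower degrees, use $P+ts^{K_L}$ with $t\to0$.

(b) Unused features can serve as zero padding. Let $\bm D_t$ multiply their coordinates by $t$ and fix the others. The model with weights $\bm D_t^{-1}\W_\ell\bm D_t^{-1}$, $\bm D_t^{-1}\V_\ell\bm D_t$ and $\bm D_t^{-1}\bm h$ computes $f(\Z\bm D_t^{-1})$. Let $t\to\infty$ and apply (a) in dimension $d'$.

(c) As in (b), we have $2\cdot3^{L-1}$ empty columns. Drop the primes. Let $\bm c_0$ be the label column and let $\bm c_i=\bar\X\bm C^{i-1}\X^\top\y$ for $i\ge1$. Suppose that after $2j$ layers the feature block is $\bar\X\bm C^{(3^j-1)/2}$ and the columns $\bm c_i$, $i<3^j$, are stored. The attention matrix $\bar\X\bm C^{3^j-1}\X^\top$ sends $\bm c_i$ to $\bm c_{i+3^j}$. Two more layers therefore store all $\bm c_i$ with $i<3^{j+1}$.

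Let the second of these layers also add $t$ times the attention image of the features to the feature block, and let later layers read that block at scale $1/t$. As $t\to\infty$, the block becomes $\bar\X\bm C^{(3^{j+1}-1)/2}$, which continues the induction.

After $2L-2$ layers, one further layer stores every $\bm c_i$ with $i<2\cdot3^{L-1}$, in particular those with $i\le K_L+1$. A combination of their query entries equals $f_{P,d'}$. The last layer uses this combination as its query and $\bm c_0$ as key and value, which multiplies it by $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
By Lemmas~\ref{lem:rounds} and~\ref{lem:reduce}, the second bound of Lemma~\ref{lem:query} applies with $k=K_L+1$, $J=((2H+1)^L-1)/2$ and $\mathcal O=\operatorname{span}(\vb)$. Conclude with \eqref{eq:jensen}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
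Let $\bm\Delta=\X^\top\X/n-\sigma^2\I$, $k=3^{L-1}$ and $\hat\bmu_s=\X^\top\y/m$. Take $\W_\ell=\diag(\I,0)$ for all $\ell$, and $\V_1=-\I/(n\sigma^2)$. The inputs to the second layer satisfy $\X_2\propto\X\bm\Delta$, $\x_2\propto\bm\Delta\x$ and $\X_2^\top\y_2\propto\bm\Delta^2\X^\top\y$.

For $2\le\ell<L$, take $\V_\ell=t\I$ with $t\to\infty$. Up to scale, such a layer cubes $\bm C_\ell=\X_\ell^\top\X_\ell$, multiplies the query by $\bm C_\ell$, and multiplies $\X_\ell^\top\y_\ell$ by $\bm C_\ell^2$. The last layer outputs a multiple of $\x_L^\top\X_L^\top\y_L$. Since $3+2K_{L-1}=k$, we obtain in the limit a positive multiple of
\[
\vb=\bm\Delta^k(\X^\top\X)^{K_{L-1}}\hat\bmu_s.
\]
This vector is almost surely nonzero for $m\ge1$. A large finite $t$ therefore changes each of the $n$ conditional errors by at most $d/n$, and it suffices to analyze $\vb$.

As in Lemma~\ref{lem:reduce}, take $\X=\bm1\bmu^\top+\sigma\bm\Xi$, now with $\bm\Xi\in\R^{n\times d}$. Let $\bar\x$ be the mean of its rows. Then
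\[
\hat\bmu_s=\bar\x+\sigma\sqrt{1/m-1/n}\ \bm\Xi^\top\bm o
\]
for a unit vector $\bm o\perp\bm1$. Rotations of $\R^n$ that fix $\bm1$ preserve $\X^\top\X$ and $\bar\x$. We may thus take $\bm o$ to be uniform on the sphere of $\bm1^\perp$ and independent of $\bm\Xi$. Put
\[
\delta=\max\big\{\|\bm\Delta-\bmu\bmu^\top\|,\ \|\bar\x-\bmu\|,\ \|\bm\Xi\|/\sqrt n-1\big\},\qquad\Omega=\{\delta\le1/100\}.
\]
The singular values of $\bm\Xi$ lie within $\sqrt d+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ \cite{ds}. Together with Gaussian concentration of $\|\bar\x-\bmu\|$, this gives $\P(\delta>C(\sqrt d+u)/\sqrt n)\le3e^{-u^2/2}$ for $u\le\sqrt n$. Hence, for $n\ge Cd$ and $j\ge1$,
\begin{equation}\label{eq:delta}
\P(\Omega^c)\le C/n,\qquad\E[\delta^{2j};\Omega]\le(C(d+j)/n)^j.
\end{equation}

Work on $\Omega$. The top eigenvalue of $\bm\Delta$ is at least $1-\delta$, and the others lie in $[-\delta,\delta]$. The Davis--Kahan bound \cite{yws} gives a top unit eigenvector $\ub$ with $\|\ub-\bmu\|\le2^{3/2}\delta\le3\delta$. Thus $\ub^\top\bar\x\ge0.96$. A coordinate of a uniform unit vector in $\R^N$ exceeds $u\ge0$ with probability at most $e^{-Nu^2/2}$ \cite{ball}. So, for $n\ge4$,
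\[
\P\big(\ub^\top\hat\bmu_s<0.1\mid\bm\Xi\big)\le\exp\Big(-\frac{n-1}{2n}\Big(\frac{0.86}{1.01}\Big)^2\frac m{\sigma^2}\Big)\le e^{-m/(4\sigma^2)}.
\]
If $\ub^\top\hat\bmu_s\ge0.1$, the angle between $\vb$ and $\ub$ is acute and has tangent at most $10(2\delta)^k\|\hat\bmu_s\|$. In that case
\[
1-\cos(\bmu,\vb)\le9\delta^2+100(2\delta)^{2k}\|\hat\bmu_s\|^2.
\]
On $\Omega$ we also have $\E[\|\hat\bmu_s\|^2\mid\bm\Xi]\le C(1+d/m)$. Since $Q$ is Lipschitz, \eqref{eq:risk} and \eqref{eq:delta} prove the theorem for $k\le d$. If $k>d$, bound $(2\delta)^{2k}$ by $(2\delta)^{2d}$. The resulting term $d(Cd/n)^d$ is $O(d/n)$ once $Cd/n\le1/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:depth}}
\begin{proof}
For large $C'$, we have $m\ge np/2$ with probability at least $1-\varepsilon/4$. Theorem~\ref{thm:upper} then bounds the excess error by $3\varepsilon/4+(2d/np)2^{-3^{L-1}}$. This gives the upper bound on the depth.

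For the lower bound, let $R=(2H+1)^L+1$. If $R>\min(n,d)-4$, then $L\gtrsim\log d$ and we are done. Otherwise $\Phi(x)\le C_1(x+(m+R)/d)$, where $C_1$ depends on $\sigma$ and $\gamma$. Since $L\le K_L+1$, iteration gives
\[
\E\,\Phi^{K_L+1}(\psi_d(0))\le C_2^{K_L+1}\,np/d.
\]
By Theorem~\ref{thm:lower}, convexity, and $\err(f\mid m=0)=1/2$, the target error requires the left side to exceed a positive constant. Hence $K_L+1\gtrsim\log(d/np)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inf}}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}(iii) and $q_k\to q_\infty$. Concavity gives
\[
0<F'(q_\infty)\le\frac{q_\infty-q_{k+1}}{q_\infty-q_k}\le1-\frac{F(0)}{q_\infty}<1,
\]
which proves the rate in $L$.

\emph{Lower bound.} Condition on $m\sim np$, and let $\vb$ be any measurable function of $(\bb,\Y)$. By Lemmas~\ref{lem:rounds} and~\ref{lem:reduce}, this covers every model. Run \eqref{eq:gk} up to index $k=\lfloor\epsilon d\rfloor$ for a small $\epsilon>0$, and put $a=\|P_{\Uc_k}\bmu\|$. The space $\Uc_k$ is computed with $k$ products. Lemma~\ref{lem:query} with $R=3k+2$ thus gives $\E a^2\le\Phi^j(1)$ for every $j\le k$. Letting $d\to\infty$, then $\epsilon\to0$, then $j\to\infty$, we obtain
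\begin{equation}\label{eq:long}
\limsup_{\epsilon\to0}\ \limsup_{d\to\infty}\ \E a^2\le q_\infty.
\end{equation}

We next show that the sign of $P_{\Uc_k}^\perp\bmu$ cannot be inferred. Given $(\bb,\Y)$, the posterior density of $(\bmu,\bnu)$ with respect to the uniform measure is proportional to $\exp(a_0\bb^\top\bmu+\lambda\bnu^\top\Y\bmu)$. For $0\le j\le k$, consider the reflection that negates both the part of $\bmu$ orthogonal to $\ub_0,\dots,\ub_j$ and the part of $\bnu$ orthogonal to $\w_0,\dots,\w_{j-1}$. These reflections commute. Each preserves $a$ and the uniform measure, and negates $P_{\Uc_k}^\perp\bmu$.

With $s_j=\bmu^\top\ub_j$ and $t_j=\bnu^\top\w_j$, reflection $j$ negates $s_jt_j$ and fixes $s_it_i$ for $i\ne j$. By \eqref{eq:gk}, the log-density equals $\sum_{j\le k}\lambda\alpha_js_jt_j$ plus a function invariant under all the reflections. Condition also on the orbit of $(\bmu,\bnu)$ under the group they generate. The signs of the $s_jt_j$ are then independent, and their product $\varsigma$ has mean
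\[
\prod_{j\le k}\tanh(\lambda\alpha_j|s_jt_j|)\le\Big(\tanh\frac{\lambda\|\Y\|}{k+1}\Big)^{k+1}=o_P(1).
\]
Here we used the concavity of $\log\tanh$, the bound $\sum_j\alpha_j|s_jt_j|\le\|\Y\|$, and $\lambda\|\Y\|=O_P(d)$.

The vector $\varsigma P_{\Uc_k}^\perp\bmu$ is constant on the orbit. So $\cos(\bmu,\vb)\le a+\varsigma c$, where $a\ge0$ and $c$ are constant on the orbit. Differentiating in $|c|$ shows that $Q((a+c)/\sigma)+Q((a-c)/\sigma)\ge2Q(a/\sigma)$. Hence, uniformly in $\vb$,
\[
\err(\x^\top\vb\mid m)\ge\E\,Q(a/\sigma)-o(1)\ge Q\big(\sqrt{\E a^2}/\sigma\big)-o(1).
\]
Now apply \eqref{eq:long}.

\emph{Separation.} By \cite[Theorem~1]{lm} and the stationarity condition for the minimizer there, the Bayes risk tends to $Q(\sqrt{q^*}/\sigma)$, where $q^*\in(0,1)$ satisfies
\[
\frac{q^*}{1-q^*}=\frac\gamma{\sigma^2}\Big(p+(1-p)\big(1-\operatorname{mmse}(q^*/\sigma^2)\big)\Big).
\]
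Here $\operatorname{mmse}(t)$ is the least mean squared error for estimating a uniform sign in Gaussian noise at signal-to-noise ratio $t$. The best linear estimator gives $\operatorname{mmse}(t)\le1/(1+t)$. Therefore
\[
1-\operatorname{mmse}(q^*/\sigma^2)\ge\frac{q^*}{\sigma^2+q^*}>\frac{(1-p)q^*}{\sigma^2+(1-p)q^*}.
\]
Thus $q^*>F(q^*)$. Since $F(q)\ge q$ on $[0,q_\infty]$, we conclude that $q^*>q_\infty$.
\end{proof}

\end{document}
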